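# Learning Stochastic Finite Automata from Pattern Probabilities: a Sharp Threshold on the Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic deterministic finite automata cannot be identified with polynomially many queries for the probability of a string or of a prefix. We determine how far this impossibility extends. The learner is randomised and knows a bound $n$ on the number of states. It may ask for the exact probability of any regular language of width at most $w$, that is, with at most $w$ left quotients by strings of each length. Strings and prefixes have width 2. Fix $\epsilon>0$ and let $n$ be large. If $w\le(1-\epsilon)\ln n/\ln\ln n$, exact identification needs $\exp(\Omega(n^\epsilon/\ln n))$ queries. This holds even over two letters, with all probabilities in $\{0,\frac12,1\}$, and with conditional sampling on arbitrary languages. If $w\ge(1+\epsilon)\ln n/\ln\ln n$, then $O(|\Sigma|\,n\ln^2 n)$ queries and polynomial time suffice, without equivalence queries. The main tool is a Schwartz–Zippel lemma for random permutation matrices.

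## 1 Introduction

Stochastic finite automata are among the simplest models of a distribution over strings. Learning them by questioning an oracle is an old topic in grammatical inference, and it is now also a way of extracting automata from language models [WGY19, BaV24].

De la Higuera and Oncina [dlHO04] proved that stochastic deterministic finite automata (SDFA) cannot be identified from polynomially many values $p(x)$, nor from polynomially many values $p(x\Sigma^*)$. Their obstacle is the lock automaton of Angluin [Ang81], in which one long string hides a part of the machine. Their positive results with these queries, like those for multiplicity automata [BV96, BBB+00], rely on a teacher who supplies a complete set or counterexamples. They suggest two ways forward: sampling strings that match a pattern, and taking all probabilities to be multiples of $1/K$. Conditioning on prefixes has since been shown to permit approximate learning [KKMZ23, LM25].

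We ask which patterns make *exact* identification possible when their probabilities are all that the learner receives. We measure a pattern by its *width*, the number of memory states needed to recognise it when the position in the string is known for free. The negative results of [dlHO04] concern two particular families of width 2.

We know of no earlier study of this parameter, but existing techniques give an upper bound. Automata can be compared [BCW80, KMO+11] and learned [BBB+00, KS06] by evaluating an associated polynomial at random points [Sch80, Zip79]. A pattern that counts modulo $r$ simulates an evaluation at $r$-th roots of unity. As explained in section 4, this gives polynomially many queries at width of order $n/\ln n$, and no lower. We close the gap between 2 and $n/\ln n$: the threshold is
$$w=(1+o(1))\,\frac{\ln n}{\ln\ln n}.$$

Section 2 contains the definitions. In section 3 we build locks that defeat all patterns below the threshold, even when both suggestions of [dlHO04] are adopted. In section 4 we prove that no lock, however it is built, does substantially better: random permutation matrices of dimension $d$ detect a non-zero function as reliably as $d^{(1-o(1))d}$ scalar evaluation points would. In section 5 we derive learning algorithms, for SDFA and for all stochastic languages of finite rank, and we obtain the trade-off between width and number of queries. Section 6 lists some questions that remain.

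## 2 Notations and definitions

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. A *stochastic language* is a probability distribution $p$ on $\Sigma^*$, and $p(X)=\sum_{x\in X}p(x)$. We write $\log$ for the base 2 logarithm and $\ln$ for the natural one.

**Definition 1.** *An SDFA is a tuple $(Q,q_0,\Sigma,\delta,\pi)$ with a transition function $\delta:Q\times\Sigma\to Q$ and non-negative rational numbers $\pi(q)$, $\pi(q,a)$ such that $\pi(q)+\sum_a\pi(q,a)=1$. The probability of a string is the product of the $\pi(q,a)$ along its path from $q_0$, times $\pi(q)$ for the last state $q$. These probabilities must sum to 1. In a $K$-SDFA all values of $\pi$ are multiples of $1/K$.*

For $g:\Sigma^*\to\mathbb R$ and $u\in\Sigma^*$, the *residual* $g_u$ is the function $x\mapsto g(ux)$. The *rank* of $p$ is the dimension of the space $V(p)$ spanned by its residuals. A language generated by an SDFA with $n$ states has rank at most $n$. The same holds for a non-deterministic probabilistic automaton.

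**Definition 2 (Width).** *Let $u^{-1}X=\{x:ux\in X\}$. The width of $X\subseteq\Sigma^*$ is $\sup_t|\{u^{-1}X:u\in\Sigma^t\}|$.*

If a complete deterministic automaton (DFA) for $X$ reaches at most $w$ states on the strings of each length, then $X$ has width at most $w$. In particular $\{x\}$ and $x\Sigma^*$ have width at most 2.

**Definition 3 (Queries).** *In a* pattern query of width $w$*, the learner submits a DFA for a language $X$ of width at most $w$ and receives the exact value $p(X)$. In a* specific sampling query*, it submits any language $X$ and receives a string drawn from $p$ conditioned on $X$, or a special symbol if $p(X)=0$.*

Learners are given an upper bound $n$ on the number of states, and they may draw uniform random integers. A learner *identifies* $p$ if it outputs a representation of exactly $p$. We denote by $\mathcal Q(n,w)$ the least number of pattern queries of width $w$ with which some learner identifies, with probability at least $2/3$, each SDFA over $\{0,1\}$ with at most $n$ states.

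We shall use the Shannon entropy $H$ and the Kullback–Leibler divergence KL, both in natural units. Apart from textbook facts, we need one result. It is due to Green, Manners and Tao [GMT23, Proposition 1.3] and continues work of Tao [Tao10]. For finitely supported random variables $Y,Z$ in an abelian group, let
$$d_{\rm ent}(Y,Z)=H(Y'-Z')-\tfrac12H(Y)-\tfrac12H(Z),$$
where $Y',Z'$ are independent copies of $Y,Z$.

**Lemma 1 ([GMT23]).** *There is an absolute constant $\epsilon_0>0$ with the following property. If $d_{\rm ent}(Y,Z)\le\epsilon_0$, then some random variable $U$, uniform on a finite subgroup, satisfies $d_{\rm ent}(Y,U)\le12\,d_{\rm ent}(Y,Z)$ and $d_{\rm ent}(Z,U)\le12\,d_{\rm ent}(Y,Z)$.*

## 3 About learning with narrow patterns

We replace the single key of a lock automaton [Ang81] by exponentially many keys whose effects cancel. The cancellation is arranged through a parity, a device used for stochastic automata in [KMR+94].

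**Theorem 1.** *Let $w\ge2$, $\ell=\lceil w\log w\rceil+1$ and $B=\lfloor(n-2)/(5\ell)\rfloor$, and suppose $B\ge1$. Consider a learner that makes at most $q$ queries, each a pattern query of width $w$ or a specific sampling query. If it identifies every 2-SDFA over $\{0,1\}$ with at most $n$ states with probability at least $2/3$, then*
$$q\ \ge\ \frac13\exp\Big(\frac{B}{2w^w}\Big).$$

*Proof.* For $i=1,\dots,B$, choose independently a uniform ordered pair $(u_i,v_i)$ of distinct strings in $\{0,1\}^\ell$. The lock is
$$\Lambda=\{u_1,v_1\}\{u_2,v_2\}\cdots\{u_B,v_B\}.$$
For $x\in\Lambda$, let $\mathrm{par}(x)$ be the parity of the number of indices $i$ for which the $i$-th block of $x$ is $v_i$.

The language $p_\Lambda$ draws $x$ uniformly in $\{0,1\}^{B\ell}$ and appends one letter $a$. This letter is $\mathrm{par}(x)$ if $x\in\Lambda$, and is uniform otherwise. Let $p_0$ be uniform on $\{0,1\}^{B\ell+1}$. Then
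$$p_\Lambda(xa)-p_0(xa)=\begin{cases}2^{-B\ell-1}(-1)^{\mathrm{par}(x)+a}&\text{if }x\in\Lambda,\\0&\text{otherwise.}\end{cases}\tag{1}$$

At each depth $1,\dots,B\ell$, five states suffice for $p_\Lambda$. One records that the lock has been missed. The others record the parity of the completed blocks and the part of the current block already read, which is a prefix of $u_i$ or of $v_i$. With the initial and final states this makes at most $5B\ell+2\le n$ states. So $p_\Lambda$ and $p_0$ are both admissible targets.

For a fixed query on a language $X$, let $\tau_\Lambda$ be the total variation distance between the laws of its answer under $p_0$ and under $p_\Lambda$. We claim that
$$\mathbb E_\Lambda[\tau_\Lambda]\le\exp(-B/(2w^w)).\tag{2}$$

*Pattern queries.* Let $Q_t=\{u^{-1}X:|u|=t\}$. A string $z$ of length $\ell$ induces the map $Y\mapsto z^{-1}Y$ from $Q_{(i-1)\ell}$ to $Q_{i\ell}$, and there are at most $w^w$ such maps. By the Cauchy–Schwarz inequality, $u_i$ and $v_i$ induce the same map with probability at least
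$$\frac{2^\ell w^{-w}-1}{2^\ell-1}\ \ge\ w^{-w}-2^{-\ell}\ \ge\ \frac1{2w^w}.$$
These $B$ events are independent. If the $i$-th one occurs, exchanging $u_i$ and $v_i$ in the $i$-th block is an involution of $\Lambda\{0,1\}$. It preserves membership in $X$ and changes the sign of (1). Hence $p_\Lambda(X)=p_0(X)$, and (2) follows.

*Sampling queries.* If $p_0(X)=0$, both answers are the special symbol. Otherwise let $\xi=p_0(X\cap\Lambda\{0,1\})/p_0(X)$. The two languages agree outside $\Lambda\{0,1\}$, and $p_\Lambda(X)\le(1+\xi)p_0(X)$. So the two laws of the answer have common mass at least $(1-\xi)/(1+\xi)$, and $\tau_\Lambda\le2\xi$. A given string of length $B\ell$ lies in $\Lambda$ with probability $(2/2^\ell)^B\le4^{-B}$. Thus $\mathbb E_\Lambda[\tau_\Lambda]\le2\cdot4^{-B}\le2^{-B}$, which implies (2).

Now fix $\Lambda$ and run the learner on $p_0$ and on $p_\Lambda$ with the same random choices, coupling the answers optimally as long as they agree. The probability that the runs separate is at most the expected sum of $\tau_\Lambda$ over the queries of the run on $p_0$. It is also at least $1/3$, because the output represents $p_0$ with probability at least $2/3$ in one run and at most $1/3$ in the other.

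The law of the run on $p_0$ does not depend on $\Lambda$. Averaging over $\Lambda$ and using (2) gives $1/3\le q\exp(-B/(2w^w))$. □

Only the strings of length $B\ell+1$ in a pattern matter in this proof. A pattern $u\Sigma^*v$, or a string with single-letter wildcards, has width at most 2 once it is restricted to that length. Such patterns therefore require $2^{\Omega(n)}$ queries.

## 4 Testing a function with random permutations

Let $\Gamma$ be a finite alphabet. A *random family* of dimension $d$ and length $L$ consists of independent uniform $d\times d$ permutation matrices $P_{t,a}$, for $1\le t\le L$ and $a\in\Gamma$. For $y=y_1\cdots y_t$ we write $P_y=P_{1,y_1}\cdots P_{t,y_t}$. For $f:\Gamma^L\to\mathbb R$ we set
$$F(f)=\sum_{y\in\Gamma^L}f(y)P_y .$$
Each entry of $F(f)$ is the sum of $f$ over a language of width at most $d$.

Suppose for comparison that the $P_{t,a}$ were random $d$-th roots of unity, which a counter modulo $d$ can simulate. The usual Schwartz–Zippel induction shows that a non-zero $f$ then has $F(f)\ne0$ with probability at least $(1-1/d)^L$. The parity function $f(y)=(-1)^{y_1+\dots+y_L}$ on $\{0,1\}^L$ attains this bound. It is inverse polynomial only when $d=\Omega(L/\ln L)$. Permutations do much better.

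**Theorem 2.** *There is an absolute constant $d_0$ such that, for all $d\ge d_0$, all $\Gamma$ and $L$, and every non-zero $f:\Gamma^L\to\mathbb R$,*
$$\Pr[F(f)\ne0]\ \ge\ \Big(1-\Big(\frac{\ln^6d}{d}\Big)^{d}\Big)^{L}.$$

For the parity function, $F(f)$ is a product $D_1\cdots D_L$ of independent matrices, each the difference of two independent uniform permutation matrices. It is non-zero with probability at most $(1-1/d!)^L$. So the factor $\ln^6d$ is the only room for improvement. We keep the notation $D_t$ for such matrices.

Theorem 2 follows at once from the next two propositions. The first says that parity is exactly the worst case. Its proof is a symmetrisation, in the spirit of the decoupling used in Littlewood–Offord theory [CTV06].

**Proposition 1.** *For every $d$ and every non-zero $f:\Gamma^L\to\mathbb R$, $\Pr[F(f)=0]\le\Pr[D_1\cdots D_L=0]$.*

*Proof.* For a real $d\times d$ matrix $Y$, let $\varphi_t(Y)=\Pr[D_1\cdots D_tY=0]$, the empty product being the identity $I$. We have $\varphi_t(Y)\le\varphi_{t+1}(Y)$, since $D_2\cdots D_{t+1}Y=0$ implies $D_1\cdots D_{t+1}Y=0$. We also have $\varphi_t(PY)=\varphi_t(Y)$ for every permutation matrix $P$. This is clear for $t=0$, and for $t\ge1$ the matrices $D_tP$ and $D_t$ have the same law.

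We prove by induction on $L$ that, for every non-zero $f$ and every $t\ge0$,
$$\mathbb E[\varphi_t(F(f))]\le\varphi_{t+L}(I).\tag{3}$$
The case $t=0$ is the proposition. For $L=0$, $F(f)$ is a non-zero multiple of $I$ and (3) is an equality.

For $L\ge1$, let $S$ be the non-empty set of letters $a$ such that $y\mapsto f(ay)$ is not identically zero. Then $F(f)=\sum_{a\in S}P_{1,a}Y_a$, where $Y_a$ is the matrix associated with $y\mapsto f(ay)$ by positions $2,\dots,L$ of the family. Condition on these positions, which fixes all the $Y_a$.

If $S=\{a\}$, then $\varphi_t(F(f))=\varphi_t(Y_a)\le\varphi_{t+1}(Y_a)$, and the induction hypothesis gives (3).

Otherwise fix distinct $a,b\in S$, and let $A=D_1\cdots D_t$ be independent of the family. The equation $AF(f)=0$ reads $Z_1=Z_2$, with
$$Z_1=AP_{1,a}Y_a,\qquad Z_2=-AP_{1,b}Y_b-\sum_{c\in S\setminus\{a,b\}}AP_{1,c}Y_c .$$
Given $A$ and the $P_{1,c}$ for $c\ne a,b$, the variables $Z_1$ and $Z_2$ are independent. Under this conditioning,
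$$\Pr[Z_1=Z_2]\le\tfrac12\sum_z\Pr[Z_1=z]^2+\tfrac12\sum_z\Pr[Z_2=z]^2 .$$
The first sum is the probability that two independent copies of $Z_1$ agree. This is the probability that $A(P-P')Y_a=0$, for fresh uniform permutation matrices $P,P'$. Likewise, the second sum is the probability that $A(P-P')Y_b=0$.

Averaging over $A$ and the $P_{1,c}$, the conditional expectation of $\varphi_t(F(f))$ is at most $\frac12\varphi_{t+1}(Y_a)+\frac12\varphi_{t+1}(Y_b)$. The induction hypothesis, applied to each term, gives (3). No independence between $Y_a$ and $Y_b$ is needed. □

**Proposition 2.** *For all sufficiently large $d$ and all $L$, $\Pr[D_1\cdots D_L\ne0]\ge(1-(\ln^6d/d)^d)^L$.*

*Proof.* We apply the matrices to a vector modulo a prime, and show that its coordinates remain diverse. By Bertrand's postulate there is a prime $r$ with $d/(2\ln^5d)\le r\le d/\ln^5d$. For $v\in\mathbb Z_r^d$, let $\mu_v$ be the empirical distribution of its coordinates, called its *type*, and let $h(v)=H(\mu_v)$. Put
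$$N=(d+1)^r,\qquad\gamma=1-\frac1{\ln d},\qquad\Phi(v)=e^{-\gamma d(h(v)-1)},\qquad\beta=N^2e^{-\gamma d(\ln r-2)}.$$
We have $\ln N=O(d/\ln^4d)$ and $\gamma(\ln r-2)\ge\ln d-5\ln\ln d-4$. Hence $2\beta\le(\ln^6d/d)^d<1$ for large $d$.

**Lemma 2.** *Let $d$ be sufficiently large, let $v\in\mathbb Z_r^d$ satisfy $\Phi(v)<1$, and let $v'=Pv-P'v$ for independent uniform permutation matrices $P,P'$. Then $\mathbb E[\Phi(v')]\le\frac12\Phi(v)+\beta$.*

Choose $v_0$ in which each residue occurs at most $\lceil d/r\rceil\le2d/r$ times. Then $h(v_0)\ge\ln r-\ln2$, so $\Phi(v_0)\le\beta$. Let $v_t=D_tv_{t-1}$ modulo $r$, and let $E_t$ be the event that $\Phi(v_s)<1$ for all $s\le t$. We show by induction that
$$\Pr[E_t]\ge(1-2\beta)^t\qquad\text{and}\qquad\mathbb E[\Phi(v_t)\mid E_t]\le2\beta .$$

Both hold for $t=0$. If they hold for $t$, lemma 2 gives $\mathbb E[\Phi(v_{t+1})\mid E_t]\le2\beta$. By Markov's inequality, $\Pr[E_{t+1}\mid E_t]\ge1-2\beta$. Conditioning further on $\Phi(v_{t+1})<1$ cannot increase the mean of $\Phi(v_{t+1})$, which completes the induction.

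Since $\Phi(0)>1$, the event $E_L$ implies $v_L\ne0$, and therefore $D_L\cdots D_1\ne0$ as an integer matrix. This product has the same law as $D_1\cdots D_L$. □

*Proof (of lemma 2).* We use the following facts about types [CT06, chapter 11].

- There are at most $N$ types.
- The number of vectors of type $\mu$ lies between $e^{dH(\mu)}/N$ and $e^{dH(\mu)}$, and each has probability $e^{-dH(\mu)}$ under $\mu^{\otimes d}$.
- A vector drawn from $\nu^{\otimes d}$ has type $\mu$ with probability at most $e^{-d\,\mathrm{KL}(\mu\|\nu)}$.

Write $\Delta=h(v')-h(v)$.

*Large losses of entropy are rare.* The vector $Pv$ is uniform among the vectors of type $\mu_v$. So, given $P'$, the vector $v'$ takes each value with probability at most $Ne^{-dh(v)}$. Moreover $\sum_{y\in\mathbb Z_r^d}e^{-dh(y)}\le N$. Therefore
$$\mathbb E[e^{-d\Delta}]\le N^2.\tag{4}$$
If $h(v)>\ln r-1$, Jensen's inequality gives $\mathbb E[\Phi(v')]\le N^{2\gamma}\Phi(v)\le\beta$, and we are done. Since $\Phi(v)<1$ means $h(v)>1$, we may now assume $1<h(v)\le\ln r-1$.

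*A gain of entropy is likely.* Let $Y,Y'$ be independent with law $\mu_v$, let $\nu$ be the law of $Y-Y'$, and let $c=\min(\epsilon_0,1/24)$. We claim that
$$H(\nu)\ge h(v)+c.\tag{5}$$
Otherwise $d_{\rm ent}(Y,Y)<c$, and lemma 1 gives a variable $U$, uniform on a subgroup, with $d_{\rm ent}(Y,U)<1/2$. The only subgroups are $\{0\}$ and $\mathbb Z_r$. For these, $d_{\rm ent}(Y,U)$ equals $h(v)/2$ and $(\ln r-h(v))/2$ respectively. Both are at least $1/2$, which proves (5).

If two laws on $\mathbb Z_r$ are at total variation distance $\tau$, their entropies differ by at most $\tau\ln r+H(\tau,1-\tau)$. This is Fano's inequality for an optimal coupling. For large $d$ and $\tau<c/(4\ln d)$, the bound is at most $c/2$. By (5), the event $\Delta<c/2$ thus forces $\mu_{v'}$ to be at distance at least $c/(4\ln d)$ from $\nu$. By Pinsker's inequality it forces $\mathrm{KL}(\mu_{v'}\|\nu)\ge c^2/(8\ln^2d)$.

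The law of $(Pv,P'v)$ is pointwise at most $N^2$ times $\mu_v^{\otimes d}\otimes\mu_v^{\otimes d}$. Under the latter law, the difference of the two vectors has law $\nu^{\otimes d}$. A union bound over types gives
$$\Pr[\Delta<c/2]\le N^3\exp\Big(-\frac{c^2d}{8\ln^2d}\Big).\tag{6}$$

*Combining the two estimates.* By Hölder's inequality, (4) and (6),
$$\begin{aligned}\mathbb E[e^{-\gamma d\Delta}]&\le e^{-\gamma dc/2}+\mathbb E[e^{-d\Delta}]^{\gamma}\,\Pr[\Delta<c/2]^{1-\gamma}\\&\le e^{-\gamma dc/2}+N^3\exp\Big(-\frac{c^2d}{8\ln^3d}\Big).\end{aligned}$$
As $\ln N=O(d/\ln^4d)$, this is at most $1/2$ for large $d$. Hence $\mathbb E[\Phi(v')]\le\Phi(v)/2$. □

Matrix substitutions are standard in non-commutative identity testing [BW05]. There the entries range over a large field, so the matrices do not describe narrow languages. Theorem 2 uses only permutation matrices, and it assumes nothing about the complexity of $f$.

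## 5 Polynomial learning with pattern queries

Throughout this section $w\ge w_0$, a sufficiently large absolute constant, and
$$d=w-1,\qquad R=\exp\Big(n\Big(\frac{\ln^7w}{w}\Big)^{w}\Big).$$
For large $w$, the number $\theta=(\ln^6d/d)^d$ is at most $1/2$ and at most $\frac12(\ln^7w/w)^w$. Hence $(1-\theta)^n\ge e^{-2n\theta}\ge1/R$. For $L\le n$, the probability in theorem 2 is therefore at least $1/R$.

### 5.1 Fingerprints of residuals

Let $\Gamma=\Sigma\cup\{\#\}$, where $\#$ is a new letter. For $x\in\Sigma^*$, let $\bar x$ consist of the first $n$ letters of $x\#^n$. A random family of dimension $d$ and length $n$ defines $d^2$ languages
$$X_{ij}=\{x\in\Sigma^*:(P_{\bar x})_{ij}=1\}.$$
The *fingerprint* of $g\in V(p)$ is the list of the sums $\sum_{x\in X_{ij}}g(x)$. It is linear in $g$.

The language $X_{ij}$ has a DFA with states $(t,s)$, where $0\le t\le n$ and $1\le s\le d$. It starts in $(0,i)$, applies one permutation for each of the first $n$ letters, and then stays in place. The state $(t,s)$ is final if the permutations for $\#$ at positions $t+1,\dots,n$ take $s$ to $j$. Adding a path for $u$ and one sink shows that $uX_{ij}$ has width at most $d+1=w$. So the fingerprint of $p_u$ is obtained from the $d^2$ queries $p(uX_{ij})$.

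**Lemma 3.** *Let $p$ have rank at most $n$. The $p_u$ with $|u|<n$ span $V(p)$, and each non-zero $g\in V(p)$ has a non-zero fingerprint with probability at least $1/R$.*

*Proof.* We use the usual dimension argument. The spans of $\{p_u:|u|<t\}$ increase with $t$, and are stationary as soon as two consecutive ones agree. This gives the first claim.

Let $V_t$ be the space of those $g\in V(p)$ that vanish on all strings of length less than $t$. Then $V_{t+1}=\{g\in V(p):g(\lambda)=0\text{ and }g_a\in V_t\text{ for all }a\}$. So this decreasing chain is also stationary as soon as two consecutive terms agree. Its intersection is $\{0\}$, whence $V_n=\{0\}$.

A non-zero $g$ thus has $g(x)\ne0$ for some $x$ with $|x|<n$, and no other string has the same $\bar x$. The function $f(y)=\sum_{z:\bar z=y}g(z)$ on $\Gamma^n$ is therefore non-zero. The fingerprint of $g$ is $F(f)$, and theorem 2 applies. □

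### 5.2 Deterministic automata

**Theorem 3.** *Let $w\ge w_0$ and $m\ge1$. There is a learner that makes $O(|\Sigma|nmw^2)$ pattern queries of width $w$ and identifies every SDFA with at most $n$ states with probability at least $1-n^2(1-1/R)^m$. It outputs an SDFA with at most $n$ states, in time polynomial in $n$, $m$, $w$ and the size of the target.*

*Proof.* When $p(u\Sigma^*)>0$, let $\hat p_u=p_u/p(u\Sigma^*)$. This function depends only on the state reached by $u$, so there are at most $n$ such functions. Draw $m$ independent families, and call the list of the $m$ fingerprints of $\hat p_u$ the *signature* of $u$. Apply lemma 3 to the pairwise differences. With probability at least $1-n^2(1-1/R)^m$, two strings $u,u'$ have the same signature only if $\hat p_u=\hat p_{u'}$.

The learner starts with the set of states $S=\{\lambda\}$. It treats each pair $u\in S$, $a\in\Sigma$ once, as follows.

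1. It sets $\pi(u,a)=p(ua\Sigma^*)/p(u\Sigma^*)$. If this is 0, it sets $\delta(u,a)=u$.
2. Otherwise it computes the signature of $ua$. If some $u'\in S$ has the same signature, it sets $\delta(u,a)=u'$. If not, it adds $ua$ to $S$ and sets $\delta(u,a)=ua$.

Finally it sets $\pi(u)=1-\sum_a\pi(u,a)$, which equals $\hat p_u(\lambda)$.

Different signatures come from different functions $\hat p_u$, so $|S|\le n$ in every run. At most $n|\Sigma|+1$ strings are examined, each with at most $md^2+1$ queries.

Suppose the signatures separate the distinct functions. Then $\hat p_u(ax)=\pi(u,a)\,\hat p_{\delta(u,a)}(x)$ for all $u\in S$. By induction on the length of the string, state $u$ generates $\hat p_u$. In particular the initial state $\lambda$ generates $p$.

The queries have $O(nw)$ states. Each answer is a sum of products of at most $2n+1$ probabilities of the target. Its denominator divides the $(2n+1)$-th power of their common denominator, so all numbers have polynomial length. □

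### 5.3 Languages of finite rank

At the cost of a larger polynomial, neither determinism of the target nor adaptivity of the learner is needed. A *multiplicity automaton* for $p$ consists of vectors $\alpha,\omega$ and matrices $M_a$ such that $p(a_1\cdots a_t)=\alpha M_{a_1}\cdots M_{a_t}\omega$. The reconstruction below is the standard one from a basis of residuals [BBB+00]. Theorem 2 supplies the basis.

**Theorem 4.** *Let $w\ge w_0$ and $0<\eta<1$. There is a learner that, for every stochastic language of rank at most $n$, outputs a multiplicity automaton for it with probability at least $1-\eta$. It uses only pattern queries of width $w$, all chosen before any answer is seen. The numbers of queries and of arithmetic operations are polynomial in $n$, $|\Sigma|$, $w$, $R$ and $\ln(1/\eta)$.*

*Proof.* Call $\lceil R\ln(2n/\eta)\rceil$ independent families a *batch*. Draw $n$ batches, let $\mathcal X$ be the collection of all their languages $X_{ij}$, and let $\Psi$ be the combined fingerprint map on $V(p)$. As long as the fingerprints drawn so far have a non-zero common kernel, lemma 3 shows that the next batch reduces it, except with probability $\eta/(2n)$. So $\Psi$ is injective with probability at least $1-\eta/2$.

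Draw $n$ more batches. Let $\mathcal U$ be the collection of the languages $\{u\in\Sigma^t:(P_u)_{ij}=1\}$, for all their families, all $t<n$ and all $i,j$. It contains $\{\lambda\}$. For a set $U$ of strings of one length, put $p_U=\sum_{u\in U}p_u$.

Suppose the $p_U$ obtained before some batch do not span $V(p)$. Take a non-zero linear form $\psi$ on $V(p)$ that vanishes on them. By lemma 3, the function $u\mapsto\psi(p_u)$ is non-zero on $\Sigma^t$ for some $t<n$. By theorem 2, the batch contains a $U$ with $\psi(p_U)\ne0$, except with probability $\eta/(2n)$. So the $p_U$ span $V(p)$ with probability at least $1-\eta/2$.

The learner asks for $p(U)$, $p(UX)$ and $p(UaX)$, for all $U\in\mathcal U$, $a\in\Sigma$ and $X\in\mathcal X$. These languages have width at most $d+1$, because each $U$ consists of strings of one length. The answers give $\Psi(p_U)$ and $\Psi(p_{Ua})$.

On the two events above, Gaussian elimination yields a basis $p_{U_1},\dots,p_{U_s}$ of $V(p)$ and coefficients such that
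$$p=\sum_k\alpha_k\,p_{U_k},\qquad p_{U_ka}=\sum_lM_a(k,l)\,p_{U_l}.$$
Let $\omega_k=p(U_k)$. By induction on $t$, $p_{U_k}(a_1\cdots a_t)=(M_{a_1}\cdots M_{a_t}\omega)_k$. Hence $(\alpha,(M_a),\omega)$ represents $p$. □

### 5.4 The threshold

**Corollary 1.** *Fix $0<\epsilon<1$ and let $n$ be sufficiently large.*

1. *If $2\le w\le(1-\epsilon)\ln n/\ln\ln n$, then $\mathcal Q(n,w)\ge\exp(\Omega(n^\epsilon/\ln n))$. The bound remains true for 2-SDFA and when specific sampling queries are also allowed.*
2. *If $w\ge(1+\epsilon)\ln n/\ln\ln n$, then SDFA with at most $n$ states can be identified with probability at least $1-1/n$, in polynomial time, from $O_\epsilon(|\Sigma|\,n\ln^2n)$ pattern queries of width $w$. Stochastic languages of rank at most $n$ can be identified with the same probability from polynomially many non-adaptive ones.*

*Proof.* In the first case $w^w\le n^{1-\epsilon}$ and $\ell=O(\ln n)$, so theorem 1 gives the bound.

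In the second case we may take $w=\lceil(1+\epsilon)\ln n/\ln\ln n\rceil$. Then $w\ln(w/\ln^7w)=(1+\epsilon+o(1))\ln n$, and hence $1-1/R\le\ln R\le n^{-\epsilon/2}$. Apply theorem 3 with $m=\lceil6/\epsilon\rceil$, and theorem 4 with $\eta=1/n$. □

The two bounds also match far below the threshold.

**Corollary 2.** *As $w\to\infty$, uniformly in $n\ge w^{2w}$,*
$$\ln\mathcal Q(n,w)=\frac{n}{w^{(1+o(1))w}}.$$

*Proof.* Theorem 1 gives $\ln\mathcal Q(n,w)=\Omega(n/(w^{w+1}\ln w))$; this quantity tends to infinity, so the factor $1/3$ is absorbed. Theorem 3 with $m=\lceil R\ln(3n^2)\rceil$ gives $\ln\mathcal Q(n,w)\le n(\ln^7w/w)^w+O(\ln n)$. The last term is absorbed because $n/w^w\ge\sqrt n$. □

## 6 Open questions and conclusions

Our arguments leave three questions unanswered.

- Our learners are randomised. Is there a deterministic polynomial-time learner at width $O(\ln n/\ln\ln n)$?
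- Our patterns are narrow but have about $nw$ states. How many states are needed in total? To tell apart two languages that are each concentrated on one string, a query must separate the two strings. So the question is tied to the separating words problem.
- A pattern $u_0\Sigma^*u_1\cdots\Sigma^*u_k$ with many gaps can have large width, even on strings of one length. Do the probabilities of polynomially many such patterns identify SDFA over two letters?

The impossibility theorems of [dlHO04] for strings and prefixes extend to all patterns of width up to $(1-\epsilon)\ln n/\ln\ln n$, and fail from $(1+\epsilon)\ln n/\ln\ln n$ on. In terms of memory, a pattern needs $\log\log n-\log\log\log n+o(1)$ bits in addition to its position in the string. Below this point, neither directed sampling nor restricting the probabilities to $\{0,\frac12,1\}$ restores polynomial identification.

These statements are asymptotic, and we have not tried to make the constants small. They concern exact identification from exact answers. The languages of section 3 are very close to one another, so they do not bear on the conjectures of [dlHO04] about PAC-learning.
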